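# Resilience Limits of Self-Triggered Ternary Control of Networked Microgrids Under Multi-Layer DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Edge-based self-triggered ternary control reaches consensus under denial-of-service (DoS) attacks of any intensity below one on its communication links. Ge, Chen and Teng state the same guarantee, with a polynomial convergence time, when measurement and actuation channels are also attacked. We show that this extension fails and bound what can hold in its place, for first-order agents, fixed control parameters, hold actuators and an attacker who observes the network. The threshold intensity for ultimately bounded disagreement, uniformly over the admissible clock rates, lies between $\nu/(2d+\nu)$ and $2d\nu$. Here $\nu$ is the sparsest-cut constant of the graph and $d$ is its maximum degree. On a path with an even number $n\ge6$ of nodes, the threshold lies between $1/(n+1)$ and $1/(n-1)$. Above the upper bounds, short outages can keep a network with sufficiently fast clocks split forever. Consensus is restored if the clocks are so slow that every control pulse outlasts every local outage. However, for every admissible clock rate, attacks of arbitrarily small intensity can force a settling time exponential in the diameter. This holds on bounded-degree graphs of superlogarithmic diameter, provided the link outage bound exceeds an explicit constant. For slow clocks it is tight up to the constant in the exponent.

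## I. Introduction

Networked microgrids (MGs) agree on frequency and power sharing by exchanging data among local controllers. Each controller reaches its own sensors and actuators through further channels, and a DoS attacker can interrupt any of them. The standard attack model [4] limits the average frequency and duration of the interruptions. These limits combine into one number per channel, which we call the *intensity*. At intensity one, a channel can be silenced permanently.

Related work falls into two groups. The first concerns self-triggered ternary control. De Persis and Frasca [2] introduced node-based and edge-based versions and proved that the node-based one tolerates bounded delays. Senejohnny, Tesi and De Persis [3] showed that the edge-based one tolerates every link intensity below one on every connected graph, which is optimal. Randomised polling and misbehaving nodes are treated in [5], [6]. Ge, Chen and Teng [1] added attacks on measurement and actuation. Their Theorem 1 again allows every intensity below one, and their Corollary 1 bounds the convergence time by a constant times the initial squared disagreement.

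The second group concerns disturbed or asymmetric consensus. Cut conditions govern total-variation and signum couplings [7]–[9], and [9] gives a necessary and sufficient condition under bounded disturbances. Convergence survives a bounded asymmetry of interactions [10], but linear averaging can be exponentially slow on specially designed directed or time-varying graphs [11], [12]. These results do not determine the power of a jammer, who can choose neither a disturbance nor a weight. It can only suppress or prolong commands that the controller has issued, during a small fraction of the time.

This paper quantifies that power for the fixed-parameter controller of [1]. The contributions are as follows.

1. We determine the intensity that is tolerable for all admissible clock rates, on every connected graph, up to a factor depending only on the maximum degree. It is governed by the sparsest cut (Theorem 1). On paths of even order we determine it up to a factor $1+O(1/n)$ (Theorem 2).
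2. For every admissible tuning and every positive intensity, we prove a lower bound on the settling time that is exponential in the diameter, up to a factor $1/n$. It requires only that the link outage bound exceed an explicit constant (Theorem 3).
3. We give the sharp condition on the pulse length under which all intensities below one are tolerated, together with an exponential upper bound on the settling time (Theorem 4).

Theorems 1 and 2 contradict [1, Theorem 1], and Theorem 3 contradicts [1, Corollary 1]. Remark 1 locates the faulty step.

Section II fixes the model and Section III presents the theorems. Section IV evaluates them on common topologies, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Problem Statement

As in [1], MG $i$ has a scalar state $x_i$, its frequency or scaled active power, with

$$\dot x_i=u_i^\star, \tag{1}$$

where $u_i^\star$ is the input applied by its actuator. The MGs form a connected undirected graph $(\mathcal I,\mathcal E)$ with $n\ge2$ nodes, degrees $d_i$, maximum degree $d$ and diameter $\mathcal D$. The *spread* of $x$ is $\max_i x_i-\min_i x_i$. For $S\subset\mathcal I$, let $\partial S$ be the set of links leaving $S$, and define

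$$\nu=\min_{\emptyset\ne S\subsetneq\mathcal I}\frac{n\,|\partial S|}{|S|\,(n-|S|)} . \tag{2}$$

This is twice the minimum density of [8].

The question is: *how much multi-layer DoS can edge-based ternary control withstand, and how long can consensus take?*

### B. Distributed Ternary Control

We use [1, Eq. (11) and Algorithm 1] with a common sensitivity $\varepsilon>0$ and clock rate $R>0$. Let $\operatorname{sign}_\varepsilon(y)=\operatorname{sign}(y)$ for $|y|\ge\varepsilon$, and $0$ otherwise. Let $\hat x_i$ be the latest delivered measurement of $x_i$.

Every link $\{i,j\}$ is first polled at time $0$. At a poll, put $D=\hat x_j-\hat x_i$ if the link is free. If it is jammed, the poll *fails* and $D=0$. The commands and the time $\ell$ to the next poll are

$$u_{ij}=-u_{ji}=\operatorname{sign}_\varepsilon(D),\qquad \ell=\frac{\max\{|D|,\varepsilon\}}{2R(d_i+d_j)}\ \ge\ \Delta_{ij}:=\frac{\varepsilon}{2R(d_i+d_j)} . \tag{3}$$

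An interval between consecutive polls on which $u_{ij}=1$ is a *pulse*, with *lower end* $i$ and *upper end* $j$.

The command of node $i$ is $u_i=\sum_j u_{ij}$. While its actuation channel is free, $u_i^\star=u_i$. During a jam $[a,a')$, the actuator holds $u_i^\star(a^-)$. Measurements are delivered and held in the same way. These two *local* channels therefore resume as soon as a jam ends. Initially $u(0^-)=u^\star(0^-)=0$ and $\hat x(0)=x(0)$. Note that $|\dot x_i|\le d_i$.

The network has *settled* once $x$ is constant and $|x_i-x_j|<\varepsilon$ on every link. Its spread is then below $\varepsilon(n-1)$, which is the consensus requirement of [1].

## III. Resilience Limits Under Multi-Layer DoS Attacks

### A. Attack Modelling

Each channel $\mu$ is jammed on a locally finite union of intervals $[a,a')$. The attacker may use the graph, the states and the clocks.

*Assumption 1 (Frequency and Duration [1], [3], [4]):* In any window of length $T$, at most $\eta_\mu+T/\tau^f_\mu$ jams begin, and the jammed time is at most $\kappa_\mu+T/\tau^d_\mu$.

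Put $\Delta_\mu=\Delta_{ij}$ for links and $\Delta_\mu=0$ for local channels. The *intensity* and the *outage bound* of [1] are

$$\phi_\mu=\frac1{\tau^d_\mu}+\frac{\Delta_\mu}{\tau^f_\mu},\qquad \Phi_\mu=\frac{\kappa_\mu+(\eta_\mu+1)\Delta_\mu}{1-\phi_\mu}. \tag{4}$$

Fix $0<\Phi_{\rm loc}\le\Phi_{\rm com}$ and $\varepsilon>6d\Phi_{\rm loc}$. For $0<\gamma<1$, let $\mathcal A(\gamma)$ be the set of attacks with $\phi_\mu\le\gamma$ on all channels, $\Phi_\mu\le\Phi_{\rm loc}$ on local channels and $\Phi_\mu\le\Phi_{\rm com}$ on links. A clock rate is *admissible* if it meets the design condition [1, Eq. (15)], which here reads

$$g:=\varepsilon\Big(1-\frac1{2R}\Big)-6d\Phi_{\rm loc}>0 . \tag{5}$$

A link is *down* while its latest poll has failed. The following estimates are essentially those of [3] and [1, Eq. (17)].

*Proposition 1:* For admissible $R$ and any attack in $\mathcal A(\gamma)$, the following hold.

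(a) In a window of length $T$, a local channel is jammed for at most $\gamma T+\Phi_{\rm loc}$, and a link is down for at most $\gamma T+\Phi_{\rm com}$. Without interruption, these conditions last at most $\Phi_{\rm loc}$ and $\Phi_{\rm com}$, respectively.

(b) A pulse $[s,s+\ell)$ with lower end $i$ and upper end $j$ is applied only within $I=[s,s+\ell+\Phi_{\rm loc}]$, and for at least $\ell-\Phi_{\rm loc}$ at each end. Moreover, $x_j(t)-x_i(t')\ge g$ for all $t,t'\in I$.

(c) The maximum state never increases, the minimum never decreases, and $|u_i^\star-u_i|\le d$.

*Proof:* See Appendix A. ∎

*Definition 1 (Resilience Margin):* An intensity $\gamma$ is *tolerable* if there is $B<\infty$ such that the limiting spread is at most $B$ for every admissible $R$, every initial state and every attack in $\mathcal A(\gamma)$. The margin $\gamma^\star$ is the supremum of the tolerable intensities.

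Theorem 1 of [1] would give $\gamma^\star=1$ on every graph, with $B=\varepsilon(n-1)$.

*Remark 1:* The Lyapunov computation [1, Eq. (20)] pairs the two ends of each link as though they applied opposite inputs at every instant. Their commands are opposite. Their applied inputs need not be, once one of the two actuators is jammed.

### B. Tolerable Attack Intensity

**Theorem 1:** On every connected graph,

$$\frac{\nu}{2d+\nu}\ \le\ \gamma^\star\ \le\ 2d\nu . \tag{6}$$

More precisely, let $2d\nu<\gamma<1$, let $S$ attain the minimum in (2), and let $L>0$. There is an initial state such that, for every sufficiently large $R$, some attack in $\mathcal A(\gamma)$ maintains

$$x_i(t)-x_j(t)\ge L\qquad\text{for all } i\in S,\ j\notin S,\ t\ge0 .$$

This attack never jams a sensor.

The attack lets the two sides drift towards each other, then drags them back by freezing suitable commands at the actuators. The local maxima of the upper side cannot be dragged upwards, so they must never move at all. Three propositions prepare the construction.

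Let $\psi(y)=\max\{|y|-\varepsilon,0\}$, so that $\operatorname{sign}_\varepsilon(y)\in\partial\psi(y)$. Numbers $f_{ij}=-f_{ji}$ on a set of links form a *flow compatible with* a vector $b$ if $f_{ij}\in\partial\psi(b_i-b_j)$. Sums over $j$ run over neighbours. The first proposition adapts the duality between cuts and flows used in [7].

*Proposition 2 (Profile):* Let $S$ attain the minimum in (2). Put $\rho=|\partial S|/|S|$, and let $c_i$ be the number of links of $\partial S$ at $i$. There are $b\in(\varepsilon\mathbb Z)^S$ and a compatible flow inside $S$ with

$$c_i+\sum_{j\in S}f_{ij}=\rho\qquad(i\in S). \tag{7}$$

*Proof:* See Appendix B. ∎

In the next two propositions sensors are free, $z=x-b$, and consecutive polls of each link are less than $\sigma$ apart. Put $h=3n\sigma$. For states in a fixed bounded set, we can take $\sigma=O(1/R)$.

The network is *locked* if all links and actuators are jammed and all commands are zero. It is *at rest* if all applied inputs are zero. The attacker can lock it at rest within $2\sigma$: jam all links, wait $\sigma$, jam all actuators, and wait $\sigma$ again.

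*Proposition 3 (Drift):* Fix $T,\zeta>0$, a set $Q$, numbers $c_i$, and a compatible flow inside $Q$ with $c_i+\sum_{j\in Q}f_{ij}\in[v_-,v_+]$ for all $i\in Q$. The following holds for sufficiently small $\sigma$ and all $t\le T$. Suppose that $z_i(0)\in[0,4h]$ on $Q$, that all channels are free on $[0,t)$, and that the links leaving $Q$ contribute $-c_i$ to $u_i$ on $[\sigma,t)$. Then

$$-v_+t-\zeta\le z_i(t)\le -v_-t+\zeta\qquad(i\in Q).$$

*Proof:* See Appendix C. ∎

*Proposition 4 (Sweep):* Let the network be locked at rest, with $z_i\in[a_0,a_1]$ on a set $Q$. Suppose that each $i\in Q$ has a neighbour $\pi(i)$ such that either

- $\pi(i)\in Q$ and $b_{\pi(i)}\ge b_i+\varepsilon$, or
- $\pi(i)\notin Q$ and $x_{\pi(i)}\ge x_i+\varepsilon$.

Within time $a_1-a_0+2(n+2)h$, the attacker can lock the network at rest with $z_i\in[a_1,a_1+4h]$ on $Q$. No other node moves, and each channel is released at most twice. The mirror statement holds for downward sweeps.

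*Proof:* See Appendix D. ∎

*Proof of Theorem 1:* We construct the attack in four steps and then prove the lower bound.

*Step 1: initial state.* Put $\rho=|\partial S|/|S|$ and $\rho'=|\partial S|/|S^c|$, so that $\rho+\rho'=\nu<1$. Take $b$ and $f$ on $S$ from Proposition 2. On $S^c$, take the negative of the profile given for $S^c$, shifted so that $b_i-b_j\ge L+2\varepsilon$ whenever $i\in S$ and $j\notin S$. We describe the attack on $S$. The attack on $S^c$ is its mirror image, with $\rho'$ in place of $\rho$.

Let $Q$ consist of the nodes $i\in S$ that have a neighbour $j$ with $b_j\ge b_i+\varepsilon$, and let $P=S\setminus Q$. Equation (7) gives three facts.

1. For $p\in P$, every term on the left is nonnegative, hence at most $\rho<1$. So $c_p=0$, and every neighbour $j$ of $p$ has $b_j\in\{b_p,\,b_p-\varepsilon\}$.
2. For $q\in Q$, some term is positive. So $q$ has a neighbour in $S^c$, or a neighbour $j\in Q$ with $b_j\le b_q-\varepsilon$.
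3. Consequently $q$ has at most $d-1$ neighbours in $P$, and
$$c_q+\sum_{j\in Q}f_{qj}=\rho+\sum_{p\in P}f_{pq}\in[0,d\rho].$$

Choose $T>0$ with $T<(1-\gamma)\Phi_{\rm loc}$ and $(2d+1)T\le\varepsilon/4$. Choose $\zeta>0$ with $T':=2d\nu T+13\zeta<\gamma T$, and put $\delta=d\rho T+2\zeta$. The attack runs in cycles of length $T+T'$, each of which starts with

$$z_p=-\delta\quad(p\in P),\qquad z_q\in[0,4h]\quad(q\in Q). \tag{8}$$

The initial state has $z_q=0$. For large $R$, a cycle starting from (8) satisfies $|z_i|\le(2d+1)T\le\varepsilon/4$ throughout. Hence the two sides stay more than $L+\varepsilon$ apart, and $\sigma=O(1/R)$ uniformly over the cycles. It remains to restore (8) by an attack in $\mathcal A(\gamma)$.

*Step 2: drift.* Leave all channels free for time $T$. After time $\sigma$, the cut links contribute $-c_q$ to $u_q$. Until some link at a node of $P$ has a gap of at least $\varepsilon$, the nodes of $P$ do not move, and Proposition 3 gives

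$$-\delta<-d\rho T-\zeta\le z_q\le\zeta\qquad(q\in Q).$$

By fact 1, a link $\{p,j\}$ with $p\in P$ either has gap at most $\varepsilon/2$, or has $j\in Q$ and gap $\varepsilon-\delta-z_j<\varepsilon$. Thus no such link reaches $\varepsilon$, and the estimate holds for the whole phase.

*Step 3: reset.* Lock the network at rest. For large $R$, this leaves $z_q\in[-\delta,2\zeta]$ and does not move $P$. By fact 2, we can sweep $Q$ down to $[-\delta-4h,-\delta]$.

Now $z_q\le z_p$ for all $q\in Q$ and $p\in P$. By the definition of $Q$, the hypothesis for an upward sweep therefore holds. Sweeping $Q$ up to $[0,4h]$ restores (8).

The two sweeps take $2\delta+2\zeta+O(\sigma)$. Treating the two sides in turn takes $2d\nu T+12\zeta+O(\sigma)\le T'$. Keep the network locked until the cycle ends, and then release all channels together.

*Step 4: budget.* Each channel is jammed only during resets, in at most five intervals per reset. Assumption 1 holds with $\kappa=T'$, $1/\tau^d=T'/T$, $\eta=10$ and $1/\tau^f=5/T$. Since $\Delta_{ij}\to0$ as $R\to\infty$, (4) gives $\phi_\mu<\gamma$ and $\Phi_\mu<T/(1-\gamma)<\Phi_{\rm loc}$ for large $R$. As $L$ is arbitrary, $\gamma^\star\le2d\nu$.

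*Lower bound.* Let $\gamma<\nu/(2d+\nu)$, and consider any admissible $R$ and any attack in $\mathcal A(\gamma)$. Let $\bar x$ be the mean state, and put

$$V=\tfrac12\sum_i(x_i-\bar x)^2,\qquad \Gamma=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j| .$$

With $A_y=\{i:x_i>y\}$, definition (2) gives

$$\sum_i|x_i-\bar x|\le\frac1n\sum_{i,j\in\mathcal I}|x_i-x_j|=\frac2n\int|A_y|(n-|A_y|)\,dy\le\frac2\nu\int|\partial A_y|\,dy=\frac{2\Gamma}\nu . \tag{9}$$

Consider a link that is not down. If $u_{ij}\neq0$, then $u_{ij}(x_j-x_i)=|x_j-x_i|$ by Proposition 1(b). Otherwise $|x_j-x_i|\le\varepsilon+\varepsilon/(2R)+2d\Phi_{\rm loc}\le2\varepsilon$. Using Proposition 1(c),

$$\dot V\le-\sum_{\{i,j\}\text{ not down}}|x_i-x_j|+2\varepsilon|\mathcal E|+d\sum_{\text{actuator }i\text{ jammed}}|x_i-\bar x| .$$

Integrate over $[t,t+T]$, during which each state changes by at most $dT$. Proposition 1(a) and (9) yield

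$$V(t+T)-V(t)\le-\Big[\Big(1-\gamma-\frac{2d\gamma}\nu\Big)T-\Phi_{\rm com}-\frac{2d\Phi_{\rm loc}}\nu\Big]\Gamma(t)+C,$$

where $C$ depends only on $T$, $\varepsilon$ and the graph. The coefficient of $T$ is positive, so we can fix $T$ such that the bracket is at least $1$.

By connectivity, $V\le n\Gamma^2/2$. Hence $V$ falls by at least $1$ over a window whenever $V>n(C+1)^2/2$, and otherwise rises by at most $C$. Eventually $V(kT)\le n(C+1)^2/2+C$. The spread is nonincreasing and at most $2\sqrt V$, so $\gamma$ is tolerable. ∎

*Remark 2:* The proof of [1, Proposition 2] suggests a second reading of the controller, in which each end of a link restarts its clock only when the command from its last poll has been delivered. The attack works under this reading too. After locking, every clock waits with a zero command and the same reset value at both ends. The sweeps run the clocks of one node at a time and return them to that condition. The final release restarts all clocks together, so Step 2 is unchanged. The attack also meets [1, Assumption 2], because each sensor can be assigned the DoS parameters of its actuator.

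### C. The Margin of a Path

The lower bound in (6) is asymptotically exact on paths.

**Theorem 2:** On a path with an even number $n\ge6$ of nodes,

$$\frac1{n+1}\le\gamma^\star\le\frac1{n-1}.$$

For $1/(n-1)<\gamma<1$, the two halves can be kept apart as in Theorem 1.

*Proof:* See Appendix E. ∎

### D. Convergence Time

The preceding attacks need fast clocks. The next one works for every admissible clock rate, and every pulse reaches both of its actuators.

**Theorem 3:** Let $R$ be admissible, $0<\gamma<1$ and $\Phi_{\rm com}\ge9d\varepsilon/R$. There is $\lambda>0$, depending only on $d,\varepsilon,R,\Phi_{\rm loc},\gamma$, with the following property. On every connected graph with maximum degree $d$ and diameter $\mathcal D\ge6$, there are an initial state of spread $3\varepsilon\mathcal D$ and an attack in $\mathcal A(\gamma)$ such that the spread exceeds $\varepsilon\mathcal D$ for all

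$$t<\frac1{\lambda d}\Big(\frac{e^{\lambda\varepsilon\mathcal D}}n-1\Big). \tag{10}$$

In particular, the network does not settle before this time.

*Proof:* Choose nodes $p,q$ at distance $\mathcal D$, and set $x_i(0)=-3\varepsilon\operatorname{dist}(p,i)$. By Proposition 1(c), all states stay in $[-3\varepsilon\mathcal D,0]$. Let $B^+$ and $B^-$ be the balls around $p$ and $q$ of radius $r=\lfloor\mathcal D/2\rfloor-1\ge\mathcal D/4$. They are disjoint, and no link joins them.

Put $M=12\varepsilon$. Choose positive $\alpha$, $T$ and $\lambda$, in this order, with

$$\alpha<\min\Big\{\frac{\varepsilon}{4Rd},\frac{\Phi_{\rm loc}}2\Big\},\qquad T\ge\max\Big\{\frac{8d\varepsilon}{R\gamma},\frac M{2R-1}\Big\},\qquad 2dTM\lambda\, e^{4\lambda dT}\le\alpha . \tag{11}$$

*Step 1: the attack.* A pulse is *adverse* for $i\in B^+$ if $i$ is its upper end, and for $i\in B^-$ if $i$ is its lower end. Each pulse is adverse for at most one node. A *strike* at $i$ is a jam of its actuator on an interval $[s,s+\alpha)$. Node $i$ is *armed* at time $t$ if none of its strikes began in $(t-T,t)$. To *block* a poll is to jam its link for time $\alpha$, which affects no other poll.

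A poll at time $t$ is handled by the first applicable rule.

1. Block it if its link shares a node with the triggering link of a strike in progress.
2. Suppose it would start an adverse pulse for an armed node $i$. Block it if an adverse pulse for $i$ ends in $[t,t+\alpha]$. Otherwise let it succeed and strike $i$, with this link as the triggering link.
3. Let it succeed.

Among simultaneous polls, those meeting the supposition of rule 2 are handled first, in a fixed order. Sensors are never jammed.

Strikes at one node begin at least $T$ apart. Every adverse pulse for $i$ starts in $[s,s+T)$ for some strike time $s$ of $i$.

Consider a strike at $i\in B^+$ beginning at $s$. The command on the triggering link falls from a nonnegative value to $-1$. During the strike, the command on any other link at $i$ either stays unchanged or passes from a nonnegative value to $0$. The actuator holds $u_i(s^-)$. Therefore

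$$u_i^\star-u_i\ge1\ \text{ during strikes},\qquad u_i^\star=u_i\ \text{ otherwise}. \tag{12}$$

*Step 2: budget.* Fix a link and a window of length $T$. Rule 1 involves strikes at no more than $2d$ nodes. At most two strikes of each node meet the window, and each blocks at most one poll of the link.

For rule 2, the window meets at most two armed periods of each end of the link. No adverse pulse for a node starts during its armed period until the strike that ends the period. So at most $d$ pulses cause blocks in that period, and each causes at most one block on the link.

Altogether, at most $8d$ polls of the link are blocked in the window. Assumption 1 holds with $\eta=8d$, $1/\tau^f=8d/T$, $\kappa=(8d+1)\alpha$ and $1/\tau^d=8d\alpha/T$. Since $\alpha<\Delta_{ij}\le\varepsilon/(4R)$,

$$\phi_{ij}\le\frac{4d\varepsilon}{RT}\le\frac\gamma2,\qquad \Phi_{ij}\le\frac{9d\varepsilon}R .$$

For an actuator, $\kappa=\alpha$ and $1/\tau^d=\alpha/T$ give $\phi\le\gamma/2$ and $\Phi\le2\alpha$. The attack lies in $\mathcal A(\gamma)$.

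*Step 3: a weighted potential.* For $i\in B^+$, define

$$w_i=\exp\big(-\lambda[x_i+M\operatorname{dist}(p,i)]\big),\qquad U=\sum_{i\in B^+}w_i .$$

Then $U(0)\le n$, and

$$\lambda^{-1}\dot U=-\sum_{i\in B^+}w_iu_i-\sum_{i\in B^+}w_i(u_i^\star-u_i).$$

A link leaving $B^+$ starts at distance $r$ from $p$, where $w_i\le1$ because $Mr\ge3\varepsilon\mathcal D$. It contributes at most $1$ to the right side.

A pulse inside $B^+$ with upper end $i$ and lower end $j$ contributes

$$w_i-w_j\le w_i\big(1-e^{\lambda(x_i-x_j-M)}\big)\le\lambda Mw_i .$$

If its length is $\ell$, then (3) gives $x_i-x_j\ge(2R-1)\ell$ throughout. Pulses with $\ell\ge T$ thus contribute at most zero.

Charge every shorter pulse to the latest strike of its upper end at or before its start. The pulses charged to a strike of $i$ at time $s$ lie in $[s,s+2T]$, and together contribute at rate at most $d\lambda Mw_i$. On this interval, $w_i(t)/w_i(s)\in[e^{-2\lambda dT},e^{2\lambda dT}]$. Their total contribution is therefore at most

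$$2dTM\lambda\, e^{2\lambda dT}w_i(s)\le\alpha e^{-2\lambda dT}w_i(s).$$

By (12), the completed strike contributes at most $-\alpha e^{-2\lambda dT}w_i(s)$. While the strike is in progress, the combined rate is nonpositive, because $d\lambda M\le1$. So each strike and its charged pulses have a nonpositive cumulative contribution at all times. It follows that

$$e^{-\lambda x_p(t)}\le U(t)\le n+\lambda ndt .$$

Under (10), this gives $x_p(t)>-\varepsilon\mathcal D$.

Apply the same argument on $B^-$ to $\tilde x=-3\varepsilon\mathcal D-x$, which satisfies $\tilde x_i(0)\ge-3\varepsilon\operatorname{dist}(q,i)$. It gives $x_q(t)<-2\varepsilon\mathcal D$. Thus $x_p-x_q>\varepsilon\mathcal D$, and some link on a shortest path from $p$ to $q$ has a gap above $\varepsilon$. ∎

On a path, Theorem 3 keeps the state outside the consensus set of [1] for time $e^{\Omega(n)}$, whereas [1, Corollary 1] asserts convergence in time $O(n^3)$.

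The last theorem recovers convergence. It rests on the principle of [10] that bounded asymmetry is enough.

**Theorem 4:** Let $R$ be admissible and $\Delta=\min_{\{i,j\}\in\mathcal E}\Delta_{ij}$.

(a) If $\Phi_{\rm loc}<\Delta$, then for every $\gamma<1$ and every attack in $\mathcal A(\gamma)$, the network settles from initial spread $L$ within time $Cne^{\Lambda L}$. The constants $C$ and $\Lambda$ depend only on $d,\varepsilon,R,\Delta,\Phi_{\rm loc},\Phi_{\rm com}$.

(b) If $\Phi_{\rm loc}\ge\Delta$, $\gamma>1/2$ and $\Phi_{\rm com}>4\Delta$, then some initial state and some attack in $\mathcal A(\gamma)$ prevent settling.

*Proof:* (a) Shift the states into $[0,L]$. Define $\Lambda$ and $U$ by

$$e^{\Lambda g}=2\,\frac{\Delta+\Phi_{\rm loc}}{\Delta-\Phi_{\rm loc}},\qquad U=\sum_ie^{\Lambda x_i}.$$

The change in $U$ is the sum of the contributions of the applied pulses. Take a pulse of length $\ell\ge\Delta$, and let $y\ge0$ be the largest state of its lower end on the interval $I$ of Proposition 1(b). Once $I$ has ended, the pulse has contributed at most

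$$\Lambda e^{\Lambda y}\big[(\ell+\Phi_{\rm loc})-e^{\Lambda g}(\ell-\Phi_{\rm loc})\big]\le-\Lambda\ell .$$

At any time, at most two such intervals per link are in progress, and their contributions are uniformly bounded. Since $U>0$, there are finitely many pulses. Their total length is at most $ne^{\Lambda L}/\Lambda$, so their number $N$ is at most $ne^{\Lambda L}/(\Lambda\Delta)$.

Suppose no pulse runs during a closed interval of length $K=2\Phi_{\rm loc}+\varepsilon/(4R)+\Phi_{\rm com}$. After $\Phi_{\rm loc}$ the state is constant, and after $2\Phi_{\rm loc}$ all measurements are exact. Each link is then polled successfully within the interval and returns zero. All gaps are therefore below $\varepsilon$, and no further pulse starts. The settling time is at most $ne^{\Lambda L}/\Lambda+(N+1)K$.

(b) Take a link with $\Delta_{ij}=\Delta$. Set $x_i=\varepsilon/2$, $x_j=-\varepsilon/2$, and all other states to zero. Jam both actuators on $[k\Delta,(k+1)\Delta)$ for even $k$. Jam the link on $[k\Delta,k\Delta+\alpha)$ for odd $k$. No pulse is ever applied, so the gap stays at $\varepsilon$.

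The actuator jams satisfy Assumption 1 with $\kappa=\Delta/2$ and $\tau^d=2$, which gives $\phi=1/2$ and $\Phi=\Delta$. For the link, take $\eta=1$, $\tau^f=2\Delta$, $\kappa=\alpha$ and $\tau^d=2\Delta/\alpha$. Then $\phi\to1/2$ and $\Phi\to4\Delta$ as $\alpha\to0$. ∎

*Remark 3:* Condition (5) bounds the clock rate only from below. Theorem 4 supplies the missing upper bound, namely $R<\varepsilon/\big(2(d_i+d_j)\Phi_{\rm loc}\big)$ on every link.

## IV. Results for Common Topologies

Fix parameters satisfying (5), $\Phi_{\rm loc}<\varepsilon/(4Rd)$ and $\Phi_{\rm com}\ge9d\varepsilon/R$, and fix any $\gamma\in(0,1)$. By Theorems 3 and 4, the worst-case settling time from spread $3\varepsilon\mathcal D$ is $e^{\Theta(\mathcal D)}$ on every family with maximum degree $d$ and $\mathcal D/\log n\to\infty$. The table lists this time alongside the margin of Definition 1.

| Topology | $\nu$ | Margin $\gamma^\star$ | Settling time with slow clocks |
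|---|---|---|---|
| Path, even $n\ge6$ | $4/n$ | in $[\frac1{n+1},\frac1{n-1}]$ | $e^{\Theta(n)}$ |
| Ring | $\Theta(1/n)$ | $\Theta(1/n)$ | $e^{\Theta(n)}$ |
| Square grid | $\Theta(1/\sqrt n)$ | $\Theta(1/\sqrt n)$ | $e^{\Theta(\sqrt n)}$ |

Every tree has a link with at least $(n-1)/d$ nodes on each side, so radial networks have $\gamma^\star\le4d^2/(n-1)$. More generally, a bounded-degree family has a margin bounded away from zero exactly when it is an expander family.

The four-node ring simulated in [1] has $\nu=2$ and $\mathcal D=2$. The attacks of Theorems 1 and 3 do not apply to it, so they do not conflict with those simulations.

## V. Conclusion

Actuation attacks break the symmetry on which edge-based ternary control relies. On bounded-degree graphs, the intensity that the fixed-parameter controller tolerates over all admissible clock rates is proportional to the sparsest-cut constant. Slow clocks restore consensus at every intensity below one. Under the conditions of Section IV, however, the worst-case settling time is exponential in the diameter.

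The two bounds in (6) differ by a factor of order $d^2$, and below the margin we prove only ultimate boundedness for general clock rates. The results do not cover the self-adaptive scheme of [1, Corollary 2], which rescales its inputs, or controllers that compensate for past actuation errors.

## Appendix: Proofs

### A. Proof of Proposition 1

(a) Extend every jam of channel $\mu$ to the right by $\Delta_\mu$. The resulting set contains all times at which a local channel is jammed or a link is down. Its measure in a window of length $T$ is at most

$$\kappa_\mu+\frac T{\tau_\mu^d}+\Big(\eta_\mu+1+\frac T{\tau_\mu^f}\Big)\Delta_\mu=\phi_\mu T+(1-\phi_\mu)\Phi_\mu .$$

This proves the first claim. If the set fills the window, then $T\le\Phi_\mu$.

(b) By (a), an actuator receives a command within $\Phi_{\rm loc}$ if the command is still in force, and holds it for at most $\Phi_{\rm loc}$ after it expires. This gives the claims on application times. Measurements are at most $\Phi_{\rm loc}$ old. So, for the sampled gap $D\ge\varepsilon$,

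$$x_j(t)-x_i(t')\ge D-(d_i+d_j)(\ell+2\Phi_{\rm loc})\ge D\Big(1-\frac1{2R}\Big)-4d\Phi_{\rm loc}\ge g .$$

(c) By (b), every nonzero commanded or applied contribution of a link $\{i,j\}$ at node $i$ has the sign of $x_j-x_i$. Thus a maximal node has a nonpositive input, and a minimal node has a nonnegative input. The commanded and applied contributions of a link never have opposite signs, so they differ by at most $1$. ∎

### B. Proof of Proposition 2

On $\mathbb R^S$, consider the convex piecewise-linear function

$$J(b)=\sum_{\{i,j\}\in\mathcal E,\ i,j\in S}\psi(b_i-b_j)+\sum_{i\in S}(c_i-\rho)b_i .$$

For $A\subseteq S$, (2) gives

$$|\partial A|\ge\frac{\nu|A|(n-|A|)}n\ge\frac{\nu|A|(n-|S|)}n=\rho|A| .$$

Put $A_y=\{i\in S:b_i>y\}$. Since $\psi(y)\ge|y|-\varepsilon$ and $\sum_{i\in S}(c_i-\rho)=0$,

$$J(b)+\varepsilon|\mathcal E|\ge\int\big(|\partial A_y|-\rho|A_y|\big)\,dy\ge0 .$$

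Hence $J$ attains its minimum. The optimality condition $0\in\partial J(b)$ is (7) for a compatible flow.

Finally, replace $b_i$ by $\varepsilon\lfloor b_i/\varepsilon\rfloor$. This preserves each of the relations $b_i-b_j\ge\varepsilon$ and $b_i-b_j\le\varepsilon$, so the flow remains compatible. ∎

### C. Proof of Proposition 3

We use the standard contraction argument for subgradient flows. Let $y_i$ be $z_i$ minus its projection onto $[-v_+t,-v_-t]$, and let $W=\frac12\sum_{i\in Q}y_i^2$. On $[0,\sigma]$, $W=O(\sigma^2)$. After time $\sigma$,

$$\dot z_i=-v_i-\sum_{j\in Q}(u_{ji}-f_{ij}),\qquad v_i:=c_i+\sum_{j\in Q}f_{ij}\in[v_-,v_+].$$

If $y_i>0$, then $\dot y_i=\dot z_i+v_-$. If $y_i<0$, then $\dot y_i=\dot z_i+v_+$. Thus, almost everywhere,

$$\dot W\le-\sum_{\{i,j\}\in\mathcal E,\ i,j\in Q}(y_i-y_j)(u_{ji}-f_{ij}).$$

The map $z_i\mapsto y_i$ is nondecreasing and $1$-Lipschitz. If $z_i-z_j>2d\sigma$, then $x_i-x_j>b_i-b_j$ held at the latest poll. Monotonicity of $\partial\psi$ gives $u_{ji}\ge f_{ij}$, so the product is nonnegative. The case $z_j-z_i>2d\sigma$ is symmetric. Every remaining product has modulus at most $4d\sigma$.

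Hence $W\le O(\sigma^2)+4d|\mathcal E|T\sigma$, which is at most $\zeta^2/2$ for small $\sigma$. ∎

### D. Proof of Proposition 4

Divide time into slots of length $3\sigma$, assigned cyclically to the nodes. Every interval of length $2h$ contains a full slot of each node. In a slot of node $i$, the attacker can perform either of two operations.

- *Start.* Release actuator $i$ and the link $\{i,\pi(i)\}$. The link is polled within $\sigma$. If $x_{\pi(i)}\ge x_i+\varepsilon$ at that poll, the input of $i$ becomes $1$. Jam both channels again before the next poll, which then returns the commands to zero.
- *Stop.* Release actuator $i$ briefly, so that it receives the zero command.

The network is locked again by the end of the slot, and no other input has changed.

Give the nodes of $Q$ distinct ranks $r_i\in\{1,\dots,n\}$ in order of decreasing $b_i$. Put $\beta_r(t)=a_0+t-2rh$, and define $t_i$ and $t_i'$ by

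$$\beta_{r_i}(t_i)=z_i(0),\qquad \beta_{r_i+1}(t_i')=a_1 .$$

Then $t_i'\ge t_i+2h$. Start $i$ within $[t_i,t_i+2h]$, and stop it within $[t_i',t_i'+2h]$. If the start succeeds, then until $i$ is stopped,

$$z_i(t)\ge\beta_{r_i+1}(t)\quad(t\ge0),\qquad z_i(t)\le\beta_{r_i}(t)\quad(t\ge t_i). \tag{13}$$

Its final value therefore lies in $[a_1,a_1+4h]$.

Every start succeeds, by induction on rank. If $\pi(i)\notin Q$, that neighbour has not moved. Otherwise $r_{\pi(i)}<r_i$. Either $\pi(i)$ has stopped at a level at least $a_1\ge z_i(0)$, or (13) gives

$$z_{\pi(i)}(t)\ge\beta_{r_i}(t)\ge z_i(t)\qquad(t\ge t_i). \tag{14}$$

In both cases, the gap at the poll is at least $\varepsilon$. All stops are complete by time $a_1-a_0+2(n+2)h$. ∎

### E. Proof of Theorem 2

The lower bound is (6) with $d=2$ and $\nu=4/n$.

For the upper bound, write $n=2m$. Number the upper half $1,\dots,m$ outwards from the middle link, and set $b_k=L+k\varepsilon$. The lower half has profile $-b$ and is attacked simultaneously in mirror image. Sweeps on the two halves can run together, because their slots are distinct and the middle gap stays above $\varepsilon$.

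Choose $\delta$ small, then $\zeta$ small relative to $\delta/n$, then $R$ large. Start from $z=0$. Node $m$ will never move. The attack alternates between cycles with $j=m-1$ and $j=m-2$. Each begins locked at rest, with $z_k\in[-4h,0]$ for $k<m$, and has four stages.

1. If $j=m-2$, sweep $\{m-1\}$ up to level $\zeta$.
2. Sweep $Q=\{1,\dots,j\}$ up to level $\delta$, with $\pi(k)=k+1$.
3. Release all channels for time $j(\delta-4\zeta)$.
4. Lock the network, and sweep $\{1,\dots,m-1\}$ down to level $0$, using the inner neighbour of each node.

In stage 3, apply Proposition 3 to the profile $b+\delta$, with $c_1=1$, all other $c_k=0$, and $f_{k+1,k}=1-k/j$. Then $v_-=v_+=1/j$. As long as the links above node $j$ are inactive, $z_k\ge3\zeta>z_{j+1}$ on $Q$, so their gaps stay below $\varepsilon$. The estimate therefore holds for the whole stage, which ends with $z_k\in[3\zeta,5\zeta]$ on $Q$.

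Stages 1 and 4 thus take $O(\zeta)$, and stage 2 takes $\delta+O(\zeta)$. After padding, a pair of cycles has the fixed length

$$2\delta+(m-1)\delta+(m-2)\delta+O(n\zeta)=(n-1)\delta+O(n\zeta).$$

We now halve the jamming in stage 2 without changing the trajectory. Outside initial and final periods of length $O(\zeta)$, all nodes of $Q$ rise at unit speed. By (14), the links inside $Q$ then have gaps of at least $\varepsilon$, while the links above $j$ have gaps below $\varepsilon$.

Call $j,j-2,\dots$ *leaders* and the other nodes of $Q$ *followers*. During this middle period, keep only the actuators of leaders and the inner links of followers jammed. Release the other links first, and the other actuators $\sigma$ later. Each follower then receives the command $1$ from its outer link, so its input does not change. Nodes above $j$ keep zero inputs. Jam all channels again $2\sigma$ before the first stop, which restores the lock.

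Over a pair of cycles, each node is a leader at most once and a follower at most once. Each channel is therefore jammed for at most $\delta+O(\zeta)$, in a bounded number of intervals. By (4), all intensities are at most $1/(n-1)+o(1)$ as $\zeta\to0$ and $R\to\infty$. The outage bounds are $O(\delta)$, hence below $\Phi_{\rm loc}$ for small $\delta$. The two halves stay at least $L$ apart forever, and $L$ is arbitrary. ∎
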